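# Near-Minimax Regret of Dueling Posterior Sampling for Preference-Based Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In preference-based reinforcement learning, an agent executes two trajectories at a time and is told only which one the user prefers. For Dueling Posterior Sampling (DPS) with $S$ states, $A$ actions and a linear preference model, Novoseller et al. (2020) give an asymptotic Bayesian regret rate of $S\sqrt{2AT\log A}$ over $T$ time-steps. We prove a finite-time bound for DPS with exact posteriors whose leading term is $O(\sqrt{SAT\log(SA)})$. It holds for unknown dynamics, every joint prior over utilities and dynamics, and every smooth link function with positive slope. More precisely, after $N$ comparisons at horizon $h$, the regret is $\tilde O(\sqrt{SA\min\{h,SA\}N}+S^3A^3)$. We also show that for large $N$, every algorithm incurs regret $\Omega(\sqrt{SA\min\{h,SA\}N})$ under some prior. This determines the minimax rate of the problem, up to logarithmic factors, for all $S,A\ge2$ and all horizons. The upper bound comes from measuring the information gained about a single trajectory of the optimal policy.

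## 1 INTRODUCTION

People often find it easier to compare two behaviors than to score one. Preference-based reinforcement learning (PBRL) models this situation: the agent rolls out two policies and receives one noisy bit that compares the two trajectories. From these bits it must work out which state-action pairs are valuable, while also learning the transition dynamics.

Novoseller et al. (2020) introduced DUELING POSTERIOR SAMPLING (DPS) for this problem. In each iteration, DPS draws two models from its posterior and compares their optimal policies. Their main theorem gives an asymptotic Bayesian regret rate of $S\sqrt{2AT\log A}$ under a linear link function, and they ask for finite-time guarantees and for other links. Later work gave finite-time bounds for other algorithms. In the tabular model considered here, those bounds are of order at least $SA\sqrt N$, where $N=T/(2h)$ is the number of comparisons.

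We show that the optimal rate is

$$\sqrt{SA\,\min\{h,SA\}\,N}$$

up to logarithmic factors, and that DPS attains it under every prior. This removes a factor of $\sqrt S$ from the rate of Novoseller et al., again up to logarithms. When $h\le SA$, it also improves on $SA\sqrt N$ by a factor of $\sqrt{SA/h}$. When $h\ge SA$, our lower bound shows that $SA\sqrt N$ cannot be improved, even with two states and known dynamics.

The upper bound rests on a change of learning target. The optimal policy can have entropy $Sh\log A$, but the visit counts of one trajectory of that policy have entropy at most $h\log(SA)$. Under known dynamics, DPS is exactly Thompson sampling for those counts. Under unknown dynamics it is not, since the observed trajectories are themselves correlated with the utilities. We show that on all but a few trajectory pairs, this correlation and the curvature of the link produce only second-order errors.

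## 2 RELATED WORK

Rates in this section are normalized so that trajectory utilities lie in $[0,1]$, and constants depending on the link are omitted.

**Posterior sampling.** Posterior sampling goes back to Thompson (1933), and Osband et al. (2013) bounded its Bayesian regret in episodic RL. Goo and Hong (2026) proved that with numerical rewards at every step, it is minimax optimal in leading order under arbitrary priors. Our treatment of the dynamics uses their decomposition around the empirical transition law, and their idea of bounding the variance of the difference between sampled and true value functions. Their variance bound involves the reward error at each step, which preferences do not identify, so we replace it with a trajectory-level bound. To keep $\log N$ out of the leading term, we use confidence radii of the type introduced by Audibert and Bubeck (2009) and applied to Thompson sampling by Bubeck and Liu (2013).

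Our treatment of the utilities builds on the information ratio of Russo and Van Roy (2016), which Novoseller et al. apply to the optimal policy. Compressed learning targets appear in Dong and Van Roy (2018). An auxiliary independent sample is used in the analysis of contextual bandits by Neu and Olkhovskaya (2020).

**Preference-based learning.** For $d$-dimensional trajectory features and unknown dynamics, Pacchiano et al. (2021) prove regret $\tilde O((\sqrt d+h^2+S)\sqrt{dN}+\sqrt{SAhN})$. Chen et al. (2022) and Wu and Sun (2024) treat general function classes through eluder dimensions and covering numbers; the latter paper includes a Thompson sampling algorithm. For tabular utilities, each of these bounds is of order at least $SA\sqrt N$.

Qi et al. (2025) report a Bayesian rate of $\tilde O(h\sqrt{SAN})$ for information-directed sampling in stage-dependent MDPs. They require priors that are independent across stages and between rewards and dynamics, which excludes the time-homogeneous model studied here. Their information term also includes the unobserved step rewards.

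**Trajectory-level numerical feedback.** In the model of Efroni et al. (2021), the agent observes the total reward of each episode. The closest result to ours is due to Zhang et al. (2025), who design an algorithm for that model with asymptotic regret $\tilde O(\sqrt{SAhN})$. The observation that trajectories are far fewer than policies, and that this should govern the cost of learning rewards, is theirs. Their result does not cover one-bit comparisons, nonlinear links or posterior sampling.

For adversarial, stage-dependent losses, Lancewicki and Mansour (2025) obtain the tight rate $\tilde\Theta(h\sqrt{SAN})$ under known dynamics and $\tilde O(h^2S\sqrt{AN})$ under unknown dynamics. Their lower bound embeds the multitask bandit of Cohen et al. (2017). Ours does too, but it needs a further device when $h\ge S$, because a time-homogeneous MDP then revisits its states.

## 3 PROBLEM STATEMENT

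**Preliminaries.** There are $S\ge2$ states, $A\ge2$ actions, a horizon $h\ge1$ and a fixed initial distribution $p_0$. Let $d=SA$. A *model* $M=(r,p)$ consists of a utility vector $r\in\mathbb R^d$ and a transition kernel $p(\cdot\mid s,a)$. A trajectory $\tau=(s_1,a_1,\dots,s_h,a_h,s_{h+1})$ has a vector $x(\tau)\in\mathbb R^d$ of state-action visit counts, and its utility is $r^Tx(\tau)$. For a pair $\omega=(\tau,\tau')$, we write $x(\omega)=x(\tau')-x(\tau)$.

A policy maps states and time indices to actions. In iteration $i$, the agent chooses policies $\pi_{i1},\pi_{i2}$, possibly at random, and rolls them out independently. It observes the pair $\omega_i=(\tau_{i1},\tau_{i2})$ and a label $y_i\in\{-\frac12,\frac12\}$. Write $x_{ij}=x(\tau_{ij})$ and $x_i=x(\omega_i)$.

**Assumption 1.** *The utilities satisfy $r\in[0,1/h]^d$.*

**Assumption 2.** *Given $M$, $\omega_i$ and the past, $y_i$ has mean $g(r^Tx_i)$. The known link $g:[-1,1]\to[-\frac12,\frac12]$ is odd and twice continuously differentiable, and $g'\ge1/\kappa>0$.*

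Assumption 2 covers the linear link $g(u)=u/\kappa$ with $\kappa\ge2$, as well as the Bradley-Terry and probit links. Novoseller et al. use the linear link and absorb $1/\kappa$ into $r$. When every state sequence is possible, Assumption 1 with $\kappa=2$ is equivalent, after shifting $r$ by a constant, to their requirement that preference probabilities lie in $[0,1]$.

Let $\mathbb P_{p,\pi}$ be the law of a trajectory of $\pi$ under $p$, and let $V(M,\pi)$ be its expected utility. Let $V^M_t$ be the optimal value function of $M$ at step $t$, with $V^M_{h+1}=0$. Let $\pi_M$ be the policy returned by value iteration with a fixed tie-breaking rule.

**Learning problem.** The true model $M$ is drawn from a known prior, on which we impose no independence or regularity conditions. After $N\ge2$ iterations, or $T=2hN$ time-steps, the regret is

$$\mathrm{Reg}(N)=\sum_{i=1}^N\big[2V(M,\pi_M)-V(M,\pi_{i1})-V(M,\pi_{i2})\big].$$

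**Additional notation.** Define

$$m=\min\{h,d\},\qquad \Lambda=\log\binom{h+d-1}{h},\qquad \ell=10\log(dhN).$$

There are at most $e^\Lambda$ visit-count vectors. The binomial coefficient lies between $2^{\min\{h,d-1\}}$ and $\min\{d^h,(h+1)^d\}$, and it is at least $d\ge4$. Hence

$$\max\{1,m/2\}\le\Lambda\le\min\{h\log d,\ d\log(h+1)\}.\tag{1}$$

The history is $\mathcal H_i=(\omega_k,y_k)_{k\le i}$. A subscript $i$ on $P$, $\mathbb E$, entropy $H$ or mutual information $I$ denotes conditioning on the realized $\mathcal H_{i-1}$. We write $\|x\|_W^2=x^TWx$. The symbol $C$ denotes a universal constant and $C_g$ a constant depending only on $g$; both may change from line to line.

## 4 ALGORITHM

We analyze the algorithm of Novoseller et al. (2020) with exact Bayesian updates.

> **Algorithm 1: DUELING POSTERIOR SAMPLING (DPS)**
>
> For $i=1,2,\dots$:
> 1. Draw $M_{i1}=(r_{i1},p_{i1})$ and $M_{i2}=(r_{i2},p_{i2})$ independently from the posterior of $M$ given $\mathcal H_{i-1}$.
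> 2. Compute $\pi_{ij}=\pi_{M_{ij}}$ for $j=1,2$.
> 3. Roll out both policies, observe $(\omega_i,y_i)$, and update the posterior by Bayes' rule.

The algorithm has no tuning parameters and does not need to know $N$. If the prior makes $r$ and $p$ independent, so does every posterior, and the two can be sampled separately as in the original description.

Novoseller et al. state their theorem for a Gaussian utility sampler with inflated covariance, while their information-ratio argument treats the samples as exact posterior draws (their Lemma 13). Our results concern exact draws. We make no claim about the Gaussian sampler.

## 5 THEORETICAL RESULTS

The analysis has three parts: 1) a bound under known dynamics, which introduces the learning target; 2) the general bound, obtained by controlling a utility term and a dynamics term; and 3) a matching lower bound. This section states the results and sketches the arguments. Complete proofs are in Appendices A and B.

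**Learning one optimal trajectory.** Given $M$, draw a single trajectory $\tau^*\sim\mathbb P_{p,\pi_M}$ independently of everything else, and set

$$Z=x(\tau^*).$$

The agent never sees $Z$, and the same $Z$ is used in all iterations. By the chain rule,

$$\sum_{i=1}^N\mathbb E\,I_i\big(Z;(\omega_i,y_i)\big)=I(Z;\mathcal H_N)\le\Lambda.\tag{2}$$

**Theorem 1.** *Suppose that $p$ is known and $g(u)=u/\kappa$. For every prior and every $N$, DPS satisfies*

$$\mathbb E[\mathrm{Reg}(N)]\le\kappa\sqrt{dN\min\{\Lambda,\ h\log A\}}.$$

*Proof sketch.* Given the history, $x_{i1}$ and $x_{i2}$ are independent copies of $Z$. The linear-bandit argument of Russo and Van Roy (2016) therefore applies with $Z$ in the role of the optimal action.

In the units of Novoseller et al., this bound is at most $\sqrt{SAT\log(A)/2}$. That is smaller than their rate by a factor of exactly $2\sqrt S$.

**Bounding the regret under unknown dynamics.** The two sampled policies have the same expected regret, $\mathcal R=\frac12\mathbb E[\mathrm{Reg}(N)]$. Along $\tau_{i2}=(s_1,a_1,\dots)$, define the one-step errors

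$$\xi_{it}=\sum_{s'}\big[p_{i2}(s'\mid s_t,a_t)-p(s'\mid s_t,a_t)\big]V^{M_{i2}}_{t+1}(s').$$

The utility term and the dynamics term are

$$\mathcal U=\sum_{i=1}^N\mathbb E\big[(r-\mathbb E_i r)^TZ\big],\qquad \mathcal D=\sum_{i=1}^N\sum_{t=1}^h\mathbb E|\xi_{it}|.$$

**Proposition 1.** *We have $\mathcal R\le\mathcal U+\mathcal D+C_gd^2\ell^2$. We also have $\mathcal R\le C_gd\ell\sqrt N$.*

*Proof sketch.* The remainder in the first bound is a product of a utility error and a transition error. The squares of both errors have sums that grow only polylogarithmically in $N$.

The next proposition is the main step.

**Proposition 2.** *We have $\mathcal U\le C\kappa\sqrt{d\Lambda N}+C_gd^2(d+h)\ell^3$.*

*Proof sketch.* Call a trajectory pair *settled* if all plausible models agree, to accuracy $\epsilon$, on its log-likelihood and on its utility difference. Observing the trajectories of a settled pair barely changes the posterior, and the link is nearly linear over the plausible utility differences. The argument of Theorem 1 then applies, with an error of $\epsilon$ times the width of the utility confidence interval. Unsettled pairs are rare enough to be charged directly.

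**Proposition 3.** *We have $\mathcal D\le C\sqrt{dN\log(dh)\log(2h)}+\frac12\mathcal R+C_g(d^2\ell^2+dh)$.*

*Proof sketch.* Following Goo and Hong (2026), we pay a factor $\sqrt S$ only on the difference between the sampled and true value functions. A martingale identity bounds the variance of this difference by $\mathcal R$, $\mathcal D$ and the squared utility errors on the compared pairs.

Together, these propositions give the main result.

**Theorem 2.** *Under Assumptions 1 and 2, for every prior and every $N\ge2$, DPS satisfies*

$$\mathbb E[\mathrm{Reg}(N)]\le C\kappa\sqrt{d\Lambda N}+C\sqrt{dN\log(dh)\log(2h)}+C_gd^2(d+h)\ell^3,\tag{3}$$

*as well as $\mathbb E[\mathrm{Reg}(N)]\le C_gd\ell\sqrt N$. In particular, for a fixed link,*

$$\mathbb E[\mathrm{Reg}(N)]=\tilde O\Big(\sqrt{SA\min\{h,SA\}N}+S^3A^3\Big),\qquad \limsup_{N\to\infty}\frac{\mathbb E[\mathrm{Reg}(N)]}{\sqrt{SAT\log(SA)}}\le C\kappa.$$

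**A matching lower bound.** Let $\mathrm{kl}$ be the Kullback-Leibler divergence between Bernoulli laws. Fix $\chi>0$ such that

$$\mathrm{kl}\big(\tfrac12+g(u),\tfrac12+g(u')\big)\le\chi^2(u-u')^2\quad\text{for all }u,u'\in[-\tfrac12,\tfrac12].\tag{4}$$

Such a $\chi$ exists because $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$ and $|g|\le\frac12-\frac1{2\kappa}$ on $[-\frac12,\frac12]$. For the linear link, one can take $\chi=3/\kappa$.

**Theorem 3.** *There is a universal $c>0$ with the following property. For all $S,A\ge2$, $h\ge1$ and $N\ge\chi^{-2}dm\lceil2m/S\rceil^4$, there is a prior with known dynamics under which every algorithm has*

$$\mathbb E[\mathrm{Reg}(N)]\ge c\,\chi^{-1}\sqrt{SA\min\{h,SA\}N}.$$

*Proof sketch.* We make each trajectory play about $m$ separate bandit problems whose outcomes share one bit of feedback. When $m$ is much larger than $S$, one state must host several of these problems. We divide its actions into groups that trade immediate utility against a small risk of ending the episode. Each group is then near-optimal only in its own time window. Using a group outside its window has a quadratic cost, which offsets the extra information gained.

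Since Theorem 2 holds for every prior, minimax duality also gives a statement that involves no prior.

**Corollary 1.** *Let $\mathfrak M(N)=\inf\sup_M\mathbb E[\mathrm{Reg}(N)\mid M]$, where the infimum is over algorithms and we take the worst $p_0$. Then $\mathfrak M(N)$ obeys both upper bounds of Theorem 2. If $N\ge C_g(d+h)^6\ell^6$, then*

$$c\,\chi^{-1}\sqrt{dmN}\le\mathfrak M(N)\le C\kappa\log(dh)\sqrt{dmN}.$$

**Discussion.** For the linear link, the bounds agree in $S$, $A$, $h$, $N$ and $\kappa$, up to a factor $\log(SAh)$ that does not grow with $N$. For nonlinear links, $\kappa$ and $1/\chi$ can differ, and we do not determine the optimal dependence on $g$. We do not claim that the lower-order term in (3) is sharp. The algorithm in Corollary 1 is obtained non-constructively; the guarantee for DPS itself is Bayesian.

Stage-dependent models are covered by adding the time index to the state. This replaces $S$ by $Sh$ and gives a leading term of $\tilde O(h\sqrt{SAN})$ under arbitrary priors.

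## 6 CONCLUSION

DPS with exact posteriors attains the minimax regret rate of tabular PBRL, up to logarithmic factors and a lower-order term, under every prior. The cost of credit assignment is governed by the entropy of one optimal trajectory's visit counts. It grows with the horizon until the horizon reaches the number of state-action pairs, and only logarithmically after that.

It remains open to close the logarithmic gap, to find the optimal regret for small $N$, and to attain the rate with a computationally efficient algorithm.

# APPENDICES

## A DERIVATION OF THE REGRET BOUND

Appendix A.1 proves Theorem 1, and A.2 develops the tools for unknown dynamics. Appendices A.3–A.5 prove Propositions 1–3, and A.6 combines them. The standard inequalities we use are stated as Facts 1–4 in A.7.

### A.1 KNOWN DYNAMICS

*Proof of Theorem 1.* Condition on $\mathcal H_{i-1}$. Since $p$ is known, $\tau_{i1}$ and $\tau_{i2}$ are independent copies of $\tau^*$, and they are independent of $(M,Z)$. Let $u(z)=\mathbb E_i[r\mid Z=z]-\mathbb E_ir$. Let $\Sigma$ be the covariance matrix of $Z$, with pseudoinverse $\Sigma^+$.

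The vector $Z-\mathbb E_iZ$ lies in the range of $\Sigma$, and $\mathbb E_i\|Z-\mathbb E_iZ\|^2_{\Sigma^+}=\operatorname{rank}\Sigma\le d$. By Cauchy-Schwarz, the expected regret of either policy is

$$\mathbb E_i[r^T(Z-x_{i2})]=\mathbb E_i\big[u(Z)^T(Z-\mathbb E_iZ)\big]\le\sqrt{d\,\mathbb E_i\|u(Z)\|_\Sigma^2}.$$

Next, $\mathbb E_i[y_i\mid Z,\omega_i]-\mathbb E_i[y_i\mid\omega_i]=u(Z)^Tx_i/\kappa$ and $\mathbb E_i[x_ix_i^T]=2\Sigma$. Fact 1 gives

$$I_i(Z;(\omega_i,y_i))\ge4\kappa^{-2}\,\mathbb E_i\|u(Z)\|_\Sigma^2.$$

Summing over both policies and all iterations, and applying Cauchy-Schwarz again, we get $\mathbb E[\mathrm{Reg}(N)]\le\kappa\sqrt{dN\,I(Z;\mathcal H_N)}$.

By (2), $I(Z;\mathcal H_N)\le\Lambda$. By data processing, it is also at most $I(\tau^*;M)$. Expand the latter along $\tau^*$ by the chain rule. Each state contributes zero because $p_0$ and $p$ are known, and each action contributes at most $\log A$. ∎

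### A.2 CONFIDENCE SETS AND CHANGE OF MEASURE

**Notation.** A *transition* is a triple $e=(s,a,s')$, and we write $p(e)=p(s'\mid s,a)$. Let $n_i(s,a)$ and $n_i(e)$ count occurrences in both trajectories of all iterations before $i$. Set $\hat p_i(e)=n_i(e)/n_i(s,a)$ when $n_i(s,a)\ge1$. Let $W_i=h^2I+\sum_{k<i}x_kx_k^T$. We use the convention $1/0=\infty$.

Given $M$, we realize the successive next states observed from each $(s,a)$ as an initial segment of an i.i.d. sequence with law $p(\cdot\mid s,a)$.

The first two lemmas are standard (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2014). We prove them in the form needed here.

**Lemma 1.** *There are sets $\mathcal C_i$ of models, determined by $\mathcal H_{i-1}$, and a number $4\le\beta\le C_gd\ell$, such that for $i\le N$:*

*(a) $P(M_{ij}\notin\mathcal C_i)=P(M\notin\mathcal C_i)\le N^{-2}$.*

*(b) If $(r',p')\in\mathcal C_i$, $e=(s,a,s')$ and $n_i(s,a)\ge1$, then $\big|\sqrt{p'(e)}-\sqrt{\hat p_i(e)}\big|\le\sqrt{\ell/n_i(s,a)}$.*

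*(c) The utility vectors of any two members of $\mathcal C_i$ satisfy $\|r'-r''\|^2_{W_i}\le\beta$.*

*Proof.* Condition on $M$. By Fact 2 and a union bound over transitions and sample sizes, $p$ violates (b) with probability at most $4SdNh\,e^{-\ell}\le1/(2N^2)$.

For the utilities, define

$$\mathcal L(r')=\sum_{k<i}\big(y_k-g(r'^Tx_k)\big)^2,\qquad F(r',r'')=\sum_{k<i}\big(g(r'^Tx_k)-g(r''^Tx_k)\big)^2.$$

Let $\hat r$ minimize $\mathcal L$ over the grid of spacing $1/(hN)$ in $[0,1/h]^d$. For any $r'$,

$$\mathcal L(r')-\mathcal L(r)-F(r',r)=-2\sum_{k<i}\big(y_k-g(r^Tx_k)\big)\big(g(r'^Tx_k)-g(r^Tx_k)\big).$$

By Fact 3, the right side has absolute value at most $F(r',r)/2+d\ell$ at every grid point, except with probability $2(N+1)^de^{-d\ell}\le1/(2N^2)$. The grid point $r'$ nearest to $r$ has $F(r',r)\le C_g$. Comparing it with $\hat r$ gives $F(\hat r,r)\le4d\ell+C_g$.

Let $\mathcal C_i$ consist of the models $(r',p')$ that satisfy (b) and this same bound on $F(\hat r,r')$. Then (a) holds, because $M_{ij}$ and $M$ have the same law given $\mathcal H_{i-1}$. Finally, $g'\ge1/\kappa$ gives $\|r'-r''\|^2_{W_i}\le d+4\kappa^2(4d\ell+C_g)$, which is (c). ∎

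For a pair $\omega$, define

$$b_i(\omega)=\min\big\{2,\sqrt\beta\,\|x(\omega)\|_{W_i^{-1}}\big\},$$

$$c_i(\omega)=\min\Big\{1,\sum_{e\in\omega}\frac1{n_i(e)}\Big\},\qquad \bar c_i(\omega)=\min\Big\{1,\sum_{(s,a)\in\omega}\frac1{n_i(s,a)}\Big\}.$$

Both sums run over the $2h$ steps of $\omega$, with multiplicity. By Lemma 1(c) and Assumption 1,

$$|(r'-r'')^Tx(\omega)|\le b_i(\omega)\quad\text{for any two members of }\mathcal C_i.\tag{5}$$

**Lemma 2.** *On every history,*

$$\sum_{i\le N}b_i(\omega_i)^2\le C_gd^2\ell^2,\qquad\sum_{i\le N}c_i(\omega_i)\le CSd\ell,\qquad\sum_{i\le N}\bar c_i(\omega_i)\le Cd\ell.$$

*Proof.* We have

$$b_i(\omega_i)^2\le2\beta\log\big(1+\|x_i\|^2_{W_i^{-1}}\big)=2\beta\log\frac{\det W_{i+1}}{\det W_i}.$$

Since $\|x_i\|_2^2\le2h^2$, the sum of these terms is at most $2\beta d\log(1+2N/d)$.

For the second bound, let $k_i(e)=n_{i+1}(e)-n_i(e)$. Summing over the $e$ with $k_i(e)>0$,

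$$c_i(\omega_i)\le\sum_e\min\Big\{1,\frac{k_i(e)}{n_i(e)}\Big\}\le\sum_e\frac{2k_i(e)}{n_{i+1}(e)}.$$

For each of the $Sd$ transitions, $\sum_ik_i(e)/n_{i+1}(e)\le1+\log(2Nh)$. The third bound is proved in the same way, with the $d$ state-action pairs in place of transitions. ∎

Lemma 1(a), Lemma 2 and (5) imply

$$\sum_{i\le N}\mathbb E\big[((r_{i2}-r)^Tx_i)^2\big]\le C_gd^2\ell^2.\tag{6}$$

To compare trajectory laws, we use the Le Cam divergence $\mathrm{LC}(P,Q)=\sum(P-Q)^2/(P+Q)\le2$. Part (b) of the next lemma is a truncated form of the known subadditivity of Hellinger-type divergences (Jayram, 2009; Foster et al., 2021).

**Lemma 3.** *(a) If $0\le f\le1$, then $\mathbb E_Qf\le3\mathbb E_Pf+\mathrm{LC}(P,Q)$. If $|f|\le1$, then $|\mathbb E_Qf-\mathbb E_Pf|$ is at most both $\sqrt{2\,\mathrm{LC}(P,Q)}$ and $2\mathbb E_Pf^2+\mathrm{LC}(P,Q)$.*

*(b) Let $P=\mathbb P_{p,\pi}$, $Q=\mathbb P_{q,\pi}$ and $X_t=\mathrm{LC}(p(\cdot\mid s_t,a_t),q(\cdot\mid s_t,a_t))$. Then $\mathrm{LC}(P,Q)\le8\,\mathbb E_P\min\{1,\sum_tX_t\}$.*

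*Proof.* (a) Cauchy-Schwarz gives

$$|\mathbb E_Qf-\mathbb E_Pf|\le\sqrt{\mathrm{LC}(P,Q)\,(\mathbb E_Pf^2+\mathbb E_Qf^2)}\le\tfrac12\big(\mathrm{LC}(P,Q)+\mathbb E_Pf^2+\mathbb E_Qf^2\big).$$

The first claim follows from $f^2\le f$, and the second from $f^2\le1$. For the third, apply the first claim to $f^2$ on the right side.

(b) Choose $P$ or $Q$ by a fair coin and draw a trajectory. Let $w_t$ be the conditional probability that $P$ was chosen, given $s_1,\dots,s_t$. This is a martingale with $w_1=\frac12$ and $\operatorname{Var}(w_{h+1})=\mathrm{LC}(P,Q)/8$. With the kernels evaluated at $(s_t,a_t)$, the conditional variance of $w_{t+1}-w_t$ is

$$w_t^2(1-w_t)^2\sum_{s'}\frac{(p(s')-q(s'))^2}{w_tp(s')+(1-w_t)q(s')}\le w_tX_t,$$

because each denominator is at least $w_t(1-w_t)(p(s')+q(s'))$.

Let $t_0$ be the first $t\le h$ with $X_1+\dots+X_t>1$, or $h+1$ if there is none. This is a stopping time. The increments with $t<t_0$ have total variance at most

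$$\mathbb E\sum_{t<t_0}w_tX_t=\tfrac12\,\mathbb E_P\sum_{t<t_0}X_t.$$

Since $0\le w_{h+1}\le1$, the remaining increments have total variance at most

$$\mathbb E\big[w_{t_0}\mathbb I\{t_0\le h\}\big]=\tfrac12P(t_0\le h).$$

Each of these two quantities is at most $\frac12\mathbb E_P\min\{1,\sum_tX_t\}$. ∎

Let $Q_{ij}=\mathbb P_{p,\pi_{ij}}$ be the law of the actual roll-out, and let $\tilde Q_{ij}=\mathbb P_{p_{ij},\pi_{ij}}$ be its law in the sampled model. Given the models, draw an *imagined pair* $\tilde\omega_i\sim\tilde Q_{i1}\otimes\tilde Q_{i2}$. Conditioned only on $\mathcal H_{i-1}$, this pair consists of two independent copies of $\tau^*$, and it is independent of $M$.

**Lemma 4.** *For $j=1,2$, we have $\sum_{i\le N}\mathbb E\,\mathrm{LC}(Q_{ij},\tilde Q_{ij})\le CSd\ell^2$. If each $f_i$ maps pairs to $[0,1]$ and is determined by $\mathcal H_{i-1}$, then*

$$\sum_{i\le N}\mathbb Ef_i(\tilde\omega_i)\le9\sum_{i\le N}\mathbb Ef_i(\omega_i)+CSd\ell^2.$$

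*Proof.* Suppose $M,M_{ij}\in\mathcal C_i$. By Lemma 1(b),

$$\mathrm{LC}\big(p(\cdot\mid s,a),p_{ij}(\cdot\mid s,a)\big)\le2\sum_{s'}\Big(\sqrt{p(s'\mid s,a)}-\sqrt{p_{ij}(s'\mid s,a)}\Big)^2\le\frac{8S\ell}{n_i(s,a)}.\tag{7}$$

Lemmas 3(b) and 1(a) then give $\mathbb E\,\mathrm{LC}(Q_{ij},\tilde Q_{ij})\le64S\ell\,\mathbb E\bar c_i(\omega_i)+4N^{-2}$. Summing with Lemma 2 proves the first claim. For the second, apply Lemma 3(a) to one trajectory of the pair and then to the other. ∎

### A.3 DECOMPOSING THE REGRET

*Proof of Proposition 1.* Let $\mu_i$ and $\tilde\mu_i$ be the mean visit counts under $Q_{i2}$ and $\tilde Q_{i2}$. Since $M_{i2}$ and $M$ have the same law, $\mathcal R=\sum_i\mathbb E[r_{i2}^T\tilde\mu_i-r^T\mu_i]$. We expand

$$r_{i2}^T\tilde\mu_i-r^T\mu_i=(r_{i2}-r)^T\tilde\mu_i+r_{i2}^T(\tilde\mu_i-\mu_i)-(r_{i2}-r)^T(\tilde\mu_i-\mu_i).\tag{8}$$

Given the history, $M_{i2}$ is an independent copy of $M$. The first term therefore has conditional mean $\mathbb E_i[(r-\mathbb E_ir)^TZ]$, and it contributes $\mathcal U$.

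For the second term, condition on the history and the models. The Bellman equation of $M_{i2}$ telescopes along $\tau_{i2}$ to give

$$\mathbb E\Big[\sum_{k\ge t}\xi_{ik}\,\Big|\,s_1,\dots,s_t\Big]=V_t^{M_{i2}}(s_t)-\mathbb E\Big[\sum_{k\ge t}r_{i2}(s_k,a_k)\,\Big|\,s_t\Big]\in[-1,1].\tag{9}$$

Taking $t=1$ and averaging over $s_1$ shows that the second term equals $\mathbb E\sum_t\xi_{it}$. It contributes at most $\mathcal D$.

For the third term, condition also on $\tau_{i1}$ and set $f(\tau)=\frac12(r_{i2}-r)^T(x(\tau)-x_{i1})\in[-1,1]$. By Lemma 3(a),

$$|(r_{i2}-r)^T(\tilde\mu_i-\mu_i)|=2\big|\mathbb E_{\tilde Q_{i2}}f-\mathbb E_{Q_{i2}}f\big|\le4\mathbb E_{Q_{i2}}f^2+2\,\mathrm{LC}(Q_{i2},\tilde Q_{i2}).$$

By (6) and Lemma 4, this contributes at most $C_gd^2\ell^2$. The first claim follows.

For the second claim, the last two terms of (8) add up to $r^T(\tilde\mu_i-\mu_i)$. This is at most $\sqrt{2\,\mathrm{LC}(Q_{i2},\tilde Q_{i2})}$, so it contributes at most $C\ell\sqrt{SdN}$. Also, $r_{i2}-r$ is conditionally centered and independent of the first imagined trajectory. Hence (5) gives

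$$\mathcal U=\sum_i\mathbb E\big[(r_{i2}-r)^Tx(\tilde\omega_i)\big]\le\sum_i\mathbb Eb_i(\tilde\omega_i)+\frac4N.$$

By Cauchy-Schwarz, Lemma 4 with $f_i=b_i^2/4$, and Lemma 2, this is at most $C_gd\ell\sqrt N$. ∎

### A.4 BOUNDING THE UTILITY TERM

Let $\nu=\max\{1,\kappa\sup|g''|\}$, and fix $\epsilon\in(0,\frac12]$, to be chosen later.

**Definition 1 (Settled pairs).** *The set $\mathcal G_i$ of settled pairs consists of all $\omega$ with $b_i(\omega)\le\epsilon/\nu$ and $c_i(\omega)\le\epsilon^2/(50h\ell)$.*

This set is determined by $\mathcal H_{i-1}$. For the next two lemmas, fix $i$ and $\mathcal H_{i-1}$. The conditional law of $\omega_i$ given $(M,Z)$ depends only on $p$, and we denote it by $\lambda_p$.

**Lemma 5.** *Let $\omega\in\mathcal G_i$, and let $p',p''$ be the kernels of two members of $\mathcal C_i$. Then*

$$\lambda_{p''}(\omega)\le e^\epsilon\lambda_{p'}(\omega)\qquad\text{and}\qquad P_i\big(\tilde\omega_i=\omega,\ M_{i1},M_{i2}\in\mathcal C_i\big)\le e^\epsilon\lambda_{p'}(\omega).$$

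*Proof.* Write $\omega=(\tau,\tau')$, and let $a_e=\sqrt{\ell/n_i(e)}$ for $e\in\omega$. Since $c_i(\omega)<1$, Cauchy-Schwarz gives

$$\sum_{e\in\omega}a_e\le\sqrt{2h\ell\,c_i(\omega)}\le\epsilon/5.$$

Divide the inequality of Lemma 1(b) by $\sqrt{\hat p_i(e)}$. Every kernel $q$ from $\mathcal C_i$ then satisfies $|\sqrt{q(e)/\hat p_i(e)}-1|\le a_e\le\frac1{10}$, and so $|\log(q(e)/\hat p_i(e))|\le\frac52a_e$. It follows that for any kernels $q,q'$ from $\mathcal C_i$, the product

$$\Pi(q,q')=\prod_{e\in\tau}q(e)\prod_{e\in\tau'}q'(e)$$

lies within a factor $e^{\epsilon/2}$ of $\prod_{e\in\omega}\hat p_i(e)$. Any two such products are thus within a factor $e^\epsilon$ of each other.

Let $\phi$ be the product of the two initial-state probabilities of $\omega$ and the indicator that $\tau$ follows $\pi_{i1}$ and $\tau'$ follows $\pi_{i2}$. Then $\lambda_{p'}(\omega)=\mathbb E_i[\phi]\,\Pi(p',p')$, while the probability in the second claim equals

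$$\mathbb E_i\big[\phi\,\Pi(p_{i1},p_{i2})\,\mathbb I\{M_{i1},M_{i2}\in\mathcal C_i\}\big].$$

Both claims follow. ∎

Let $\gamma_i=P_i(M\in\mathcal C_i)$. A superscript $\circ$ denotes conditioning on both $\mathcal H_{i-1}$ and $\{M\in\mathcal C_i\}$. This further conditioning does not change the law of the algorithm's samples. Define

$$\mathcal I_i=\gamma_i\,I^\circ\big(Z;(\omega_i,y_i)\big),$$

with $\mathcal I_i=0$ if $\gamma_i=0$. The next lemma plays the role of an information-ratio bound.

**Lemma 6.** *We have*

$$\mathbb E_i\big[(r-\mathbb E_ir)^TZ\big]\le\sqrt{2d\big(\kappa^2\mathcal I_i+32\epsilon^2\,\mathbb E_ib_i(\omega_i)^2\big)}+\mathbb E_i\big[b_i(\tilde\omega_i)\mathbb I\{\tilde\omega_i\notin\mathcal G_i\}\big]+2(1-\gamma_i).$$

*Proof.* The left side is at most 1, so we may assume $\gamma_i>0$. Let $\theta=\mathbb E^\circ r$ and $u(z)=\mathbb E^\circ[r\mid Z=z]-\theta$. Averaging (5) shows that $P^\circ$-almost surely, for every $\omega$,

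$$|(r-\theta)^Tx(\omega)|\le b_i(\omega),\qquad|u(Z)^Tx(\omega)|\le b_i(\omega).\tag{10}$$

*Step 1: restriction to plausible models.* Let $(M',\tau')$ be a conditionally independent copy of $(M,\tau^*)$, with utility vector $r'$. The left side of the lemma equals $\mathbb E_i[(r-r')^TZ]$, and the integrand is at most 1. Splitting on the event $\{M,M'\in\mathcal C_i\}$ bounds it by

$$\gamma_i^2\,\mathbb E^\circ[(r-\theta)^TZ]+2(1-\gamma_i).$$

From now on, take both copies to have law $P^\circ$. Let $\zeta=(\tau',\tau^*)$, and let $q$ be its law. Since $u(Z)$ is centered and independent of $\tau'$,

$$\mathbb E^\circ[(r-\theta)^TZ]=\mathbb E^\circ[u(Z)^Tx(\zeta)].$$

Moreover, $\gamma_i^2q(\omega)=P_i(\tilde\omega_i=\omega,\ M_{i1},M_{i2}\in\mathcal C_i)$. By (10), the event $\zeta\notin\mathcal G_i$ therefore contributes at most the second term in the lemma.

*Step 2: from imagined to observed pairs.* Let $\Sigma=\sum_{\omega\in\mathcal G_i}q(\omega)x(\omega)x(\omega)^T$. On $\{\zeta\in\mathcal G_i\}$, the vector $x(\zeta)$ lies in the range of $\Sigma$. Also, $\mathbb E^\circ[\|x(\zeta)\|^2_{\Sigma^+}\mathbb I\{\zeta\in\mathcal G_i\}]=\operatorname{rank}\Sigma\le d$. Cauchy-Schwarz gives

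$$\mathbb E^\circ\big[u(Z)^Tx(\zeta)\,\mathbb I\{\zeta\in\mathcal G_i\}\big]\le\sqrt{d\,\mathbb E^\circ\|u(Z)\|_\Sigma^2}.$$

By Lemma 5, $P^\circ$-almost surely we have $\gamma_i^2q(\omega)\le2\lambda_p(\omega)$ for all $\omega\in\mathcal G_i$. Hence

$$\gamma_i^2\|u(Z)\|_\Sigma^2\le2\,\mathbb E^\circ\big[(u(Z)^Tx_i)^2\,\mathbb I\{\omega_i\in\mathcal G_i\}\mid M,Z\big].$$

Combining these and using $\gamma_i^2\le\gamma_i$,

$$\gamma_i^2\,\mathbb E^\circ\big[u(Z)^Tx(\zeta)\,\mathbb I\{\zeta\in\mathcal G_i\}\big]\le\sqrt{2d\,\gamma_i\,\mathbb E^\circ\big[(u(Z)^Tx_i)^2\,\mathbb I\{\omega_i\in\mathcal G_i\}\big]}.\tag{11}$$

*Step 3: the information in the label.* Fix $z$ and $\omega\in\mathcal G_i$ with $P^\circ(Z=z,\omega_i=\omega)>0$. Abbreviate $x=x(\omega)$, $b=b_i(\omega)$, $g_0=g(\theta^Tx)$ and $g_1=g'(\theta^Tx)\ge1/\kappa$. Taylor's theorem, (10) and $b\le\epsilon/\nu$ give

$$\big|g(r^Tx)-g_0-g_1(r-\theta)^Tx\big|\le\tfrac12g_1\nu b^2\le\tfrac12g_1\epsilon b.$$

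Consider the law of $M$ under either $P^\circ$ or $P^\circ(\cdot\mid Z=z)$. Conditioning on $\omega_i=\omega$ multiplies this law by a density proportional to $\lambda_p(\omega)$. By Lemma 5, the density lies in $[e^{-\epsilon},e^\epsilon]$. The conditioning therefore moves the mean of $(r-\theta)^Tx$ by at most $(e^\epsilon-1)b\le\frac32\epsilon b$.

Before this conditioning, the two means are $0$ and $u(z)^Tx$, respectively. Thus

$$\big|\mathbb E^\circ[y_i\mid\omega]-g_0\big|\le2g_1\epsilon b,\qquad\big|\mathbb E^\circ[y_i\mid z,\omega]-g_0-g_1u(z)^Tx\big|\le2g_1\epsilon b.$$

Subtracting and dividing by $g_1$,

$$|u(z)^Tx|\le\kappa\,\big|\mathbb E^\circ[y_i\mid z,\omega]-\mathbb E^\circ[y_i\mid\omega]\big|+4\epsilon b.$$

We square this, average over $(Z,\omega_i)$, and apply Fact 1 under $P^\circ$:

$$\gamma_i\,\mathbb E^\circ\big[(u(Z)^Tx_i)^2\,\mathbb I\{\omega_i\in\mathcal G_i\}\big]\le\kappa^2\mathcal I_i+32\epsilon^2\,\mathbb E_ib_i(\omega_i)^2.$$

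Substituting into (11) completes the proof. ∎

*Proof of Proposition 2.* Let $B_i=\mathbb I\{M\in\mathcal C_i\}$. Then

$$\mathcal I_i\le I_i\big(Z;(\omega_i,y_i)\mid B_i\big)\le I_i\big(Z;(\omega_i,y_i)\big)+H_i(B_i).$$

A Bernoulli variable with parameter $\delta$ has entropy at most $2\sqrt\delta$. By Lemma 1(a), $\mathbb EH_i(B_i)\le H(B_i)\le2/N$. With (2) and (1), this gives $\sum_i\mathbb E\mathcal I_i\le\Lambda+2\le3\Lambda$.

Let $D=C_gd^2\ell^2$ be the first bound in Lemma 2, taken with $C_g\ge1$. Choose $\epsilon=\sqrt{m/D}\le\frac12$. By Cauchy-Schwarz and (1), the first terms in Lemma 6 have total expectation at most

$$\sqrt{2dN(3\kappa^2\Lambda+32m)}\le C\kappa\sqrt{d\Lambda N}.$$

Here we used $\kappa\ge2$, which Assumption 2 forces.

By Definition 1 and Lemma 2, the number of iterations with $\omega_i\notin\mathcal G_i$ is at most

$$\epsilon^{-2}\sum_i\big(\nu^2b_i(\omega_i)^2+50h\ell\,c_i(\omega_i)\big)\le C_g\epsilon^{-2}d^2h\ell^2.$$

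So on every history,

$$\sum_ib_i(\omega_i)\,\mathbb I\{\omega_i\notin\mathcal G_i\}\le\sqrt{D\cdot C_g\epsilon^{-2}d^2h\ell^2}\le C_gd^3\ell^3\sqrt{h/m}\le C_gd^2(d+h)\ell^3.$$

Lemma 4, applied to $f_i(\omega)=\frac12b_i(\omega)\mathbb I\{\omega\notin\mathcal G_i\}$, transfers this bound to the imagined pairs. Finally, $\sum_i2\,\mathbb E(1-\gamma_i)\le2/N$. ∎

### A.5 BOUNDING THE DYNAMICS TERM

Let $K=2N(dh)^2$ and $\psi(n)=\log(eK/n)$. For $1\le n\le K$, we have $1\le\psi(n)\le\ell$.

**Lemma 7.** *Let $\bar X_n$ be the mean of the first $n$ terms of an i.i.d. centered sequence that is bounded by 1 in absolute value and has variance $\sigma^2$. Then*

$$\mathbb E\max_{1\le n\le K}\Big(|\bar X_n|-3\sigma\sqrt{\psi(n)/n}-2\psi(n)/n\Big)_+\le C/\sqrt K.$$

*Proof.* Let $k\le K$ be a power of two, and consider the $n\le K$ with $k\le n<2k$. For these $n$, $\psi(k)\le2\psi(n)$. Apply Fact 4 with $n_0=2k$ and $z=\psi(k)+w$, where $w\ge0$. Except with probability $(k/K)e^{-w}$, the positive part in the lemma is at most $(2\sqrt w+w)/\sqrt k$ for all these $n$. Integrating this tail bound, the maximum over the block has expectation at most $C\sqrt k/K$. Summing over $k$ proves the claim. ∎

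In the rest of this subsection, $(s_t,a_t)$ refers to $\tau_{i2}$. We write $V_t=V_t^M$, $\tilde V_t=V_t^{M_{i2}}$ and $Y_t=\tilde V_t-V_t$. For a kernel $q$ and a function $f$ on states, $qf$ denotes the mean of $f$ under $q(\cdot\mid s_t,a_t)$. Let $\sigma_{it}^2$ and $\rho_{it}^2$ be the variances of $V_{t+1}$ and $Y_{t+1}$ under $p(\cdot\mid s_t,a_t)$.

The first bound below is a standard total-variance estimate (cf. Azar et al., 2017). The second is the trajectory-level replacement for the value-difference bound of Goo and Hong (2026).

**Lemma 8.** *We have $\sum_{i,t}\mathbb E\sigma_{it}^2\le2N$ and $\mathcal V:=\sum_{i,t}\mathbb E\rho_{it}^2\le6\mathcal D+6\mathcal R+C_gd^2\ell^2$.*

*Proof.* Condition on the history, the models and $\tau_{i1}$. Since $V_{h+1}=0$ and $0\le pV_{t+1}\le V_t(s_t)\le1$,

$$\mathbb E\sum_t\sigma_{it}^2\le\mathbb E\sum_t\big[V_t(s_t)^2-(pV_{t+1})^2\big]\le2\,\mathbb E\sum_t\big[V_t(s_t)-pV_{t+1}\big]=2\,\mathbb EV_1(s_1)\le2.$$

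For the second bound, let $\Delta_t=V_t(s_t)-r(s_t,a_t)-pV_{t+1}\ge0$. The conditional mean of $\sum_{k\ge t}\Delta_k$ given $s_1,\dots,s_t$ is the suboptimality of $\pi_{i2}$ from step $t$, and so lies in $[0,1]$. In particular, $\mathbb E\sum_t\Delta_t$ is the regret of $\pi_{i2}$.

The two Bellman equations give

$$Y_t(s_t)-pY_{t+1}=(r_{i2}-r)(s_t,a_t)+\xi_{it}-\Delta_t.$$

Let $X=\sum_t[Y_{t+1}(s_{t+1})-pY_{t+1}]$. This is a sum of martingale differences, so $\mathbb EX^2=\mathbb E\sum_t\rho_{it}^2$. Summing the last display over $t$ gives

$$X+\big[Y_1(s_1)-(r_{i2}-r)^Tx_{i1}\big]=(r_{i2}-r)^Tx_i+\sum_t\xi_{it}-\sum_t\Delta_t.$$

Under our conditioning, the bracket depends only on $s_1$, and $\mathbb E[X\mid s_1]=0$. Therefore

$$\mathbb EX^2\le3\,\mathbb E\big((r_{i2}-r)^Tx_i\big)^2+3\,\mathbb E\Big(\sum_t\xi_{it}\Big)^2+3\,\mathbb E\Big(\sum_t\Delta_t\Big)^2.$$

Any real sequence satisfies $(\sum_tz_t)^2\le2\sum_tz_t\sum_{k\ge t}z_k$. Conditioning the inner sum on $s_1,\dots,s_t$ and using (9), we obtain $\mathbb E(\sum_t\xi_{it})^2\le2\,\mathbb E\sum_t|\xi_{it}|$. In the same way, $\mathbb E(\sum_t\Delta_t)^2\le2\,\mathbb E\sum_t\Delta_t$. Now remove the conditioning, sum over $i$ and apply (6). ∎

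*Proof of Proposition 3.* For a model $M'=(r',p')$ and a triple $(t,s,a)$ with $n=n_i(s,a)\ge1$, let $\sigma'$ be the standard deviation of $V^{M'}_{t+1}$ under $p'(\cdot\mid s,a)$. Define the *excess* of $M'$ at $(t,s,a)$ as

$$\Big(\Big|\sum_{s'}(\hat p_i-p')(s'\mid s,a)\,V^{M'}_{t+1}(s')\Big|-3\sigma'\sqrt{\psi(n)/n}-2\psi(n)/n\Big)_+.$$

Let $\Xi_i(M')$ be the sum of the excesses over all such triples. Given $M$, the functions $V^M_{t+1}$ are fixed, so Lemma 7 applies. The map $\Xi_i$ is determined by the history, and hence

$$\mathbb E\,\Xi_i(M_{i2})=\mathbb E\,\Xi_i(M)\le Cdh/\sqrt K\le C/\sqrt N.\tag{12}$$

We first set aside two kinds of steps, using $|\xi_{it}|\le1$. Iterations in which $M$ or $M_{i2}$ lies outside $\mathcal C_i$ contribute at most $2h/N$ to $\mathcal D$. Steps with $n_i(s_t,a_t)<h$ contribute at most $3dh$, since each count grows by at most $2h$ per iteration.

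Consider any remaining step, and write $n=n_i(s_t,a_t)\ge h$. As in Goo and Hong (2026), we decompose

$$\xi_{it}=(p_{i2}-\hat p_i)\tilde V_{t+1}+(\hat p_i-p)V_{t+1}+(\hat p_i-p)Y_{t+1}.$$

The first two terms are bounded through the definition of the excess. By Lemma 3(a) and (7), the variance of $\tilde V_{t+1}$ under $p_{i2}$ is at most

$$p_{i2}\big(\tilde V_{t+1}-p\tilde V_{t+1}\big)^2\le3(\sigma_{it}+\rho_{it})^2+8S\ell/n.$$

For the third term, Lemma 1(b) gives $|\hat p_i(e)-p(e)|\le2\sqrt{p(e)\ell/n}+\ell/n$. Centering $Y_{t+1}$ at $pY_{t+1}$ and applying Cauchy-Schwarz,

$$|(\hat p_i-p)Y_{t+1}|\le2\rho_{it}\sqrt{S\ell/n}+2S\ell/n.$$

Altogether, $|\xi_{it}|$ is at most the excesses of $M$ and $M_{i2}$ at $(t,s_t,a_t)$, plus

$$C\Big(\sigma_{it}\sqrt{\psi(n)/n}+\rho_{it}\sqrt{S\ell/n}+S\ell/n\Big).\tag{13}$$

A trajectory meets each triple $(t,s,a)$ at most once. By (12), the excesses therefore contribute at most $C\sqrt N$.

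To sum (13), number the visits to each state-action pair in order, counting both trajectories. If a remaining step is the $k$th visit, then $n<k\le n+2h\le3n$. Thus $\psi(n)/n\le7\psi(k)/k$, and the sum of $1/n$ over all remaining steps is at most $Cd\ell$. The last two terms of (13) contribute at most

$$C\sqrt{\mathcal V\,Sd\ell^2}+CSd\ell^2\le\mathcal V/18+CSd\ell^2.$$

For the first term of (13), note that $\psi(N/d)\le C\log(dh)$. The visits with $k\le N/d$ contribute at most

$$Cd\int_0^{N/d}\sqrt{\psi(v)/v}\,dv\le C\sqrt{dN\log(dh)}.$$

The visits with $k>N/d$ satisfy $\psi(k)\le C\log(dh)$ and $1/k\le2/(k+N/d)$. By concavity, the sum of $1/k$ over these visits is at most

$$2\sum_{s,a}\log\big(1+d\,n_{N+1}(s,a)/N\big)\le2d\log(1+2h).$$

By Cauchy-Schwarz and Lemma 8, they contribute at most $C\sqrt{dN\log(dh)\log(2h)}$.

Collecting these bounds and using Lemma 8 for $\mathcal V$,

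$$\mathcal D\le C\sqrt{dN\log(dh)\log(2h)}+\tfrac13\mathcal D+\tfrac13\mathcal R+C_g(d^2\ell^2+dh).$$

Since $\mathcal D$ is finite, rearranging proves the proposition. ∎

### A.6 OBTAINING THE FINITE-TIME REGRET BOUND

*Proof of Theorem 2.* Substitute Propositions 2 and 3 into the first bound of Proposition 1, and move $\frac12\mathcal R$ to the left side. This gives (3). The bound $C_gd\ell\sqrt N$ is the second part of Proposition 1.

For the $\tilde O$ statement, use (3) and (1) when $h\le d$, and use $C_gd\ell\sqrt N$ when $h>d$. For the limit, use $\Lambda\le h\log d$, $\log(dh)\log(2h)\le Ch\log d$ and $T=2hN$. ∎

### A.7 STANDARD FACTS

Facts 1–3 follow from Pinsker's inequality, Chernoff's bound and Hoeffding's lemma, respectively (see Lattimore and Szepesvári, 2020). Fact 4 follows from Freedman (1975).

**Fact 1.** *If $Z$ and $\omega$ are discrete and $y\in\{-\frac12,\frac12\}$, then*

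$$I(Z;(\omega,y))\ge I(Z;y\mid\omega)\ge2\,\mathbb E\big(\mathbb E[y\mid Z,\omega]-\mathbb E[y\mid\omega]\big)^2.$$

**Fact 2.** *If $\hat q$ is the mean of $n$ independent Bernoulli$(q)$ variables, then $(\sqrt{\hat q}-\sqrt q)^2\le\mathrm{kl}(\hat q,q)\le z/n$ with probability at least $1-2e^{-z}$.*

**Fact 3.** *Let $\eta_k$ be martingale differences, each lying conditionally in an interval of length 1, and let $f_k$ be predictable. For fixed $n$, with probability at least $1-2e^{-z}$, we have $|2\sum_{k\le n}\eta_kf_k|\le\frac12\sum_{k\le n}f_k^2+z$.*

**Fact 4.** *In the setting of Lemma 7, $\max_{n\le n_0}n|\bar X_n|\le\sigma\sqrt{2n_0z}+z$ with probability at least $1-2e^{-z}$.*

## B DERIVATION OF THE LOWER BOUND

Appendix B.1 constructs the prior. Appendix B.2 shows that gathering information quickly costs regret, and B.3 deduces Theorem 3. Appendix B.4 proves Corollary 1. Symbols introduced here are local to this appendix.

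### B.1 THE HARD PRIOR

Define

$$k=\min\{h,S-1\},\quad J=\Big\lfloor\frac{S-1}k\Big\rfloor,\quad G=\min\Big\{\Big\lfloor\frac A2\Big\rfloor,\Big\lfloor\frac hk\Big\rfloor\Big\},\quad B=\Big\lfloor\frac AG\Big\rfloor,\quad L=\frac h{Gk}.$$

Then $B\ge2$, $L\ge1$, $Jk\ge S/4$ and $GB\ge A/2$. If $k=h$, then $G=1$ and $Gk=m$. Otherwise $k\ge S/2$ and $Gk\ge\min\{kA/3,h/2\}$. In both cases,

$$JkGB\ge d/8,\qquad m/6\le Gk\le m,\qquad G\le\lceil2m/S\rceil.\tag{14}$$

Let $c_0=10^{-7}$, and set

$$\eta=\frac{c_0}{\chi h}\sqrt{\frac{dm}N},\qquad\lambda=G^2\eta.$$

The assumption on $N$ gives $\eta\le\lambda\le1/(4h)$.

**Dynamics.** Arrange $Jk$ *live* states in $J$ directed cycles of length $k$. The remaining states, of which there is at least one, are absorbing and have zero utility. An episode starts at the first state of a uniformly random cycle.

Partition the actions into groups $\mathcal A_1,\dots,\mathcal A_G$, each of size at least $B$, and let $z_j=j/G$. At a live state, an action in $\mathcal A_j$ leads to an absorbing state with probability $2\lambda(1-z_j)$. Otherwise, it leads to the next state of the cycle. Since $2\lambda\le1/(2h)$, every policy takes at least $h/2$ live steps in expectation.

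**Utilities.** A *task* is a pair $\alpha=(s,j)$ of a live state and a group, so there are $JkG$ tasks. Independently for each task, choose a *good* action $a_\alpha$ uniformly from $\mathcal A_j$. For $a\in\mathcal A_j$, set

$$r(s,a)=\frac1{2h}-\lambda z_j^2-\eta\,\mathbb I\{a\ne a_\alpha\}.$$

All utilities lie in $[0,1/(2h)]$. Thus Assumption 1 holds, and (4) applies to every comparison.

### B.2 THE COST OF INFORMATION

By backward induction, all live states have the same optimal value $v_t\in[0,\frac12]$ at step $t$, whatever the good actions are. Completing the square in the Bellman equation gives

$$v_t=v_{t+1}+\frac1{2h}+\lambda v_{t+1}^2-2\lambda v_{t+1}-\lambda\min_j(z_j-v_{t+1})^2.$$

Group $G$ never causes absorption, so

$$v_t-v_{t+1}\ge\frac1{2h}-\lambda\ge\frac1{4h}.\tag{15}$$

Playing action $a$ of task $\alpha=(s,j)$ at step $t$ has optimality gap $\Gamma_t(j)+\eta\,\mathbb I\{a\ne a_\alpha\}$, where

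$$\Gamma_t(j)=\lambda\Big[(z_j-v_{t+1})^2-\min_{j'}(z_{j'}-v_{t+1})^2\Big].$$

The regret of a policy is the expected sum of these gaps over its live steps. The minimum above is at most $G^{-2}$, and therefore

$$w_t(j):=1+\Gamma_t(j)/\eta\ge\max\big\{1,\ G^2(z_j-v_{t+1})^2\big\}.\tag{16}$$

**Lemma 9.** *Let $\mathcal T_s\subseteq\{1,\dots,h\}$ be the set of steps at which the live state $s$ can be occupied. For every $j$, we have $\sum_{t\in\mathcal T_s}1/w_t(j)\le18L$.*

*Proof.* Distinct elements of $\mathcal T_s$ differ by at least $k$. By (15), the numbers $G(z_j-v_{t+1})$ for $t\in\mathcal T_s$ are separated by at least $1/(4L)$. Treating the two signs separately and using (16), the sum is at most

$$2\Big(1+4L\int_0^\infty\min\{1,u^{-2}\}\,du\Big)=2+16L\le18L.\qquad∎$$

For a task $\alpha=(s,j)$, let $U_\alpha=\sum_{i\le N}\sum_{a\in\mathcal A_j}x_i(s,a)^2$. This quantity controls the information collected about $a_\alpha$.

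**Lemma 10.** *Every algorithm satisfies $\sum_\alpha\mathbb EU_\alpha\le18L\big(2Nh+\mathbb E[\mathrm{Reg}(N)]/\eta\big)$.*

*Proof.* Suppose that a trajectory plays task $(s,j)$ at the steps in a set $\mathcal T\subseteq\mathcal T_s$. By Cauchy-Schwarz and Lemma 9, its visit counts $x$ satisfy

$$\sum_{a\in\mathcal A_j}x(s,a)^2\le|\mathcal T|^2\le18L\sum_{t\in\mathcal T}w_t(j).$$

Sum this over all tasks and all $2N$ trajectories, and use $x_i(s,a)^2\le x_{i1}(s,a)^2+x_{i2}(s,a)^2$. There are at most $2Nh$ live steps, and the expected sum of $\Gamma_t(j)$ over them is at most the regret. ∎

### B.3 OBTAINING THE LOWER BOUND

*Proof of Theorem 3.* We show that

$$\mathbb E[\mathrm{Reg}(N)]\ge\frac{\eta hN}4=\frac{c_0}{4\chi}\sqrt{dmN}.$$

We may assume $\mathbb E[\mathrm{Reg}(N)]\le\eta hN$. Lemma 10 then gives $\sum_\alpha\mathbb EU_\alpha\le54LNh$. Let $\bar U=54000\,LNh/(JkG)$. By Markov's inequality, the average of $P(U_\alpha>\bar U)$ over tasks is at most $10^{-3}$.

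*Step 1: the good actions stay hidden.* Fix a task $\alpha=(s,j)$, and fix the good actions of all other tasks. Let $P_a$ be the law of all policies, trajectories and labels when $a_\alpha=a$. Let $P_\emptyset$ be their law when every action of task $\alpha$ carries the penalty $\eta$.

Stop the interaction in the first iteration in which the running sum defining $U_\alpha$ exceeds $\bar U$, just before that iteration's label is revealed. Let $P_a'$ and $P'_\emptyset$ be the laws of the stopped interaction. No stopping occurs on $\{U_\alpha\le\bar U\}$, so in total variation distance,

$$\mathrm{TV}(P_a,P_\emptyset)\le\mathrm{TV}(P_a',P'_\emptyset)+P_a(U_\alpha>\bar U).$$

The two models have the same dynamics, and their values of $r^Tx_i$ differ by $\eta\,x_i(s,a)$. The chain rule and (4) give

$$\sum_{a\in\mathcal A_j}\mathrm{KL}(P'_\emptyset\,\|\,P_a')\le\chi^2\eta^2\bar U.$$

By Pinsker's inequality, Jensen's inequality and (14), the average of $\mathrm{TV}(P_a',P'_\emptyset)$ over $a\in\mathcal A_j$ is at most

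$$\sqrt{\frac{\chi^2\eta^2\bar U}{2B}}=c_0\sqrt{\frac{27000\,dm}{Gk\cdot JkGB}}\le c_0\sqrt{27000\cdot48}\le10^{-3}.$$

Let $\delta_\alpha$ be the average of $\mathrm{TV}(P_a,P_\emptyset)$ over $a$ and over the other good actions. We have shown that

$$\sum_\alpha\delta_\alpha\le0.002\,JkG.\tag{17}$$

*Step 2: hidden good actions force regret.* Call a play of task $(s,j)$ at step $t$ *timely* if $w_t(j)<2$. Every live step that is not a timely play of a good action has gap at least $\eta$.

For a policy $\pi$, let $f_\pi(\alpha,a)$ be the expected number of timely plays of action $a$ in task $\alpha$, and let $f_\pi(\alpha)=\sum_af_\pi(\alpha,a)$. These quantities do not depend on the good actions. By Lemma 9, a trajectory contains at most $36L$ timely plays of any task. It enters that task's cycle with probability $1/J$. Hence $f_\pi(\alpha)\le36L/J$.

Let $\pi$ be any one of the algorithm's $2N$ policies. We change measure from $P_a$ to $P_\emptyset$, average over the at least two actions of the group, and then change measure back. This gives

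$$\mathbb Ef_\pi(\alpha,a_\alpha)\le\frac12\Big(\mathbb Ef_\pi(\alpha)+\frac{36L}J\delta_\alpha\Big)+\frac{36L}J\delta_\alpha=\frac12\,\mathbb Ef_\pi(\alpha)+\frac{54L}J\delta_\alpha.$$

Let $h'\ge h/2$ be the expected number of live steps of $\pi$. Sum the last display over tasks, using (17) and $LGk=h$. The expected number of timely plays of good actions is then at most $h'/2+0.108h$. So the expected regret of $\pi$ is at least

$$\eta\,(h'/2-0.108h)\ge\eta h/8.$$

Summing over the $2N$ policies completes the proof. ∎

### B.4 THE MINIMAX REGRET

*Proof of Corollary 1.* We pass from Bayesian to worst-case regret by duality, as in Bubeck et al. (2015). Fix $N$ and $p_0$. There are finitely many deterministic algorithms, and every randomized algorithm is a mixture of them.

Associate with each model the vector of expected regrets of all deterministic algorithms. These vectors form a bounded set, so its closed convex hull $\mathcal K$ is compact. Each point of the convex hull corresponds to a finitely supported prior. By Theorem 2, such a point has a coordinate that is no larger than either bound in that theorem. By continuity, the same holds for every point of $\mathcal K$.

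The minimax theorem for a bilinear function on compact convex sets now provides a mixture of deterministic algorithms that satisfies both bounds for every model.

If $N\ge C_g(d+h)^6\ell^6$ for a sufficiently large $C_g$, then the last term of (3) is at most $\sqrt{dmN}$, and (1) gives the stated upper bound. The condition of Theorem 3 also holds in this range. Since worst-case regret is at least Bayesian regret, the lower bound follows. ∎
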